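# The Complexity of Observing a Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which conditions on the weights of a saturated-linear neural network can be expressed by observability (the shadowing property): exactly the $F_{\sigma\delta}$ conditions. For rational weights, observability is $\Pi^0_3$-complete, and an observable network may require a simulation precision that outgrows every computable function. All of this occurs in networks of one fixed size whose orbits all converge. We also construct an observable network that is Turing universal.

## 1 INTRODUCTION

Garzon and Botelho (1994) call a recurrent network *observable* if every sufficiently precise simulation stays close, for all time, to a true orbit. For saturated-linear activations they announce a criterion: observability fails exactly when a segment is pointwise fixed, and this can be tested with finitely many eigenvalues and determinants. They also suggest that observable universal networks should exist.

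Two related questions lie behind any such criterion. Which conditions on the weights can observability express? And when a network is observable, how many bits does it take to observe it?

Shadowing is well understood in some special classes. Tent maps have it for almost every slope, though it fails on an uncountable dense set of slopes (Coven, Kan & Yorke, 1988). For Axiom A diffeomorphisms of surfaces it is equivalent to a transversality condition (Pilyugin & Sakai, 2007). Pilyugin and Tikhomirov (2010) remark informally that a complete description of systems with shadowing seems out of reach.

On the computational side, saturated-linear networks simulate Turing machines (Siegelmann & Sontag, 1995), and their stability is undecidable (Blondel, Bournez, Koiran & Tsitsiklis, 2001). Reachability between convex sets is as hard as the halting problem even for very narrow iterated networks (Bournez, Cohen & Wurm, 2026). The work closest to ours is by Delvenne, Kůrka and Blondel (2006). They separate shadowing from effective shadowing for computable maps of symbolic spaces, using an infinite product of systems. We know of no earlier separation for a finite network or a piecewise-linear map, and of no determination of the Borel or arithmetical complexity of shadowing for them.

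This paper answers both questions for saturated-linear networks. Section 2 states the results. Section 3 contains the main construction: eleven extra cells turn the time that a signal takes to settle into the precision needed to observe a network. Section 4 programs the signal and derives the theorems. Section 5 discusses their scope and some open problems.

## 2 DEFINITIONS AND MAIN RESULTS

Write $I=[0,1]$, $t^+=\max(t,0)$ and $\sigma(t)=\min(1,t^+)$. These functions act on vectors componentwise. Vectors carry the maximum norm $|\cdot|$, and matrices the associated operator norm $\|\cdot\|$. A *network* with $n$ cells and weight matrix $W$ is the map

$$T:I^n\to I^n,\qquad T(z)=\sigma(Wz).$$

There are no biases. A *$\delta$-pseudo-orbit* is a sequence $\tilde z(0),\tilde z(1),\dots$ in $I^n$ with $|T(\tilde z(k))-\tilde z(k+1)|<\delta$ for all $k$. It is *$\epsilon$-traced* if some orbit $z(k)$ in $I^n$ satisfies $|z(k)-\tilde z(k)|\le\epsilon$ for all $k$.

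**Definition 2.1** *The precision $P(j)$ of a network is the least integer $i\ge0$ such that every $2^{-i}$-pseudo-orbit is $2^{-j}$-traced, or $\infty$ if there is none. The network is observable if $P(j)<\infty$ for all $j$. It is Hölder observable if $P(j)\le Cj$ for some $C$ and all $j$.*

An $F_\sigma$ set is a countable union of closed sets, and an $F_{\sigma\delta}$ set is a countable intersection of $F_\sigma$ sets. By a *ball* in $I^\ell$ we mean a set $\{\theta:|\theta-\kappa|_1<\rho\}$ with dyadic $\kappa\in I^\ell$ and dyadic $\rho\in I$, where $|\cdot|_1$ is the sum norm. An $F_\sigma$ or $F_{\sigma\delta}$ set is *effective* if the complements of its closed constituents are unions of uniformly computable sequences of balls.

**Theorem 2.1** *For each $\ell\ge1$ there are a rational $\lambda>0$ and a family of networks $W(\theta,\omega)$, with $\theta\in I^\ell$ and $\omega\in I$, as follows. The numbers $\lambda\theta_1,\dots,\lambda\theta_\ell,\lambda\omega$ are $\ell+1$ of the weights, and all other weights are fixed rationals. Every member has exactly three fixed points, and each orbit converges to one of them. For sets $H\subseteq E\subseteq I^\ell$, the following are equivalent:*

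*(a) $E$ is $F_{\sigma\delta}$ and $H$ is $F_\sigma$.*

*(b) For some $\omega$, the network $W(\theta,\omega)$ is observable exactly for $\theta\in E$, and Hölder observable exactly for $\theta\in H$.*

*(c) Some family of networks depending continuously on $\theta\in I^\ell$ is observable exactly on $E$, and Hölder observable exactly on $H$.*

*If $E$ and $H$ are effective, then $\omega$ can be taken rational.*

For example, there is a rational network with one free weight that is observable exactly when that weight is irrational, and another that is observable exactly when it is rational. For some $n$, the set of observable $n\times n$ matrices is not $G_{\delta\sigma}$. So the criterion recalled in section 1 is not sufficient for observability, and no finite list of algebraic tests can replace it.

**Theorem 2.2** *For networks with rational weights, observability is $\Pi^0_3$-complete and Hölder observability is $\Sigma^0_2$-complete. Each problem remains complete on a family of fixed size in which only one weight varies.*

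A function $f:\mathbf N\to\mathbf N$ is *lower semicomputable* if $\{(j,i):i\le f(j)\}$ is computably enumerable. The busy beaver function is an example.

**Theorem 2.3** *For every $f:\mathbf N\to\mathbf N$ there is an observable network, of size independent of $f$, with $P(j)\ge f(j)$ for all $j\ge8$. Its weights can be taken rational if and only if $f$ is bounded above by a lower semicomputable function. In particular, the precision of some observable rational network eventually exceeds every computable function.*

Universal computation alone does not force such a cost.

**Theorem 2.4** *There is a rational network with $P(j)\le j+3$ that is universal in the following sense. From any Turing machine and input one can compute a rational initial state. Along its orbit, a designated cell $y_+$ is eventually $1$ if the machine accepts, a designated cell $y_-$ is eventually $1$ if it rejects, and each stays at $0$ otherwise.*

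## 3 SIGNAL-TESTING NETWORKS

This section builds a network that is observable exactly when a given signal tends to zero.

### 3.1 THE CONSTRUCTION

**Definition 3.1** *Let $M$ be a real $m\times m$ matrix, $m\ge2$, with first row $(1,0,\dots,0)$. Put*

$$U(0)=(1,0,\dots,0),\qquad U(k+1)=(MU(k))^+,\qquad s_k=U_m(k).$$

*We call $M$ a generator if its signal $s_k$ lies in $I$ for all $k$. The settling time $\tau(\eta)$ is the least $K\ge0$ such that $s_k\le\eta$ for all $k\ge K$, or $\infty$ if there is none.*

Given a generator, fix a power of two $\lambda$ with $\lambda\|M\|\le1/4$. In particular $\lambda\le1/4$. The *testing network* has cells $u=(u_1,\dots,u_m)$ and eleven others. Abbreviate

$$e=u_1,\qquad g=u_m,\qquad S=u_2+\dots+u_m.$$

With primes denoting the next state, the network is

$$
\begin{aligned}
&e'=\sigma(\lambda e), &&u_i'=\sigma(\lambda(Mu)_i-r)\quad(2\le i\le m),\\
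&r'=0, &&p'=\sigma(r),\\
&q'=\sigma(p-r), &&c'=\sigma(p-S),\\
&d'=\sigma(q-c-r), &&v'=\sigma(v/2+d-r),\\
&x'=\sigma(2x), &&a'=\sigma(x-e),\\
&b'=\sigma(2x-2e-g+v),\quad &&w'=\sigma(2a-b),\\
&y'=\sigma(2y+w).
\end{aligned}\tag{1}
$$

**Theorem 3.1** *The testing network has exactly three fixed points, and each orbit converges to one of them. There is an integer $C$, depending only on $m$ and $\lambda$, such that*

$$\tau(2^{7-j})-2\ \le\ P(j)\ \le\ C\big(j+\tau(2^{-j-C})\big)\qquad(j\ge1).\tag{2}$$

*In particular, the network is observable if and only if $s_k\to0$.*

The cells $u$ run the generator at a shrinking scale $e$, in the spirit of (Blondel et al., 2001). When the timer $x$ overtakes $e$, the cells $a,b,w$ pass the current signal to $y$. Both $x$ and $y$ then double, so this contribution eventually becomes visible. A pseudo-orbit can omit it by making an error of size about $e$.

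The difficulty is that pseudo-orbits may start anywhere, and most initial values of $u$ produce a meaningless signal. The inhibitor $v$ deals with them. It decays more slowly than $u$, so any positive value eventually silences the signal. The reset $r$ can clear $v$, but $p,q,c,d$ switch it back on unless the reset has also put $u$ in its correct initial state.

We first record some facts about true orbits. From (1),

$$e(k)=\lambda^ke(0),\qquad |u(k)|\le4^{-k},\qquad x(k)=\sigma(2^kx(0)).$$

For $k\ge1$ we have $r(k)=0$, so $u(k+1)=(\lambda Mu(k))^+$. This map is $1/4$-Lipschitz and sends $e(k)U(k-1)$ to $e(k+1)U(k)$. Since $|u(1)-e(1)U(0)|\le S(1)$,

$$|g(k)-e(k)s_{k-1}|\le4^{1-k}S(1)\qquad(k\ge1).\tag{3}$$

Next, $p(1)=q(2)=r(0)$ and $c(2)=(r(0)-S(1))^+$, while $p,q,c$ vanish from time $3$ on. Hence

$$d(3)=\min\{r(0),S(1)\},\qquad d(k)=0\quad(k\ge4).\tag{4}$$

Finally, with $\Delta=2(x-e)$,

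$$w(k+2)=\sigma\Big(\max\big\{\Delta(k)-1,\ \min\{\Delta(k),\,g(k)-v(k)\}\big\}\Big).\tag{5}$$

Indeed, the left side equals $\sigma(\Delta^+-\sigma(\Delta-g+v))$ at time $k$. Both sides vanish if $\Delta\le0$, and for $\Delta>0$ one expands the inner $\sigma$.

If $x(k)=1$ and $k\ge1$, then (5) gives $w(k+2)\ge1/2$. Therefore

$$x(k)=1,\ k\ge1\quad\Longrightarrow\quad y(t)=1\ \text{ for all }t\ge k+4.\tag{6}$$

The first assertion of Theorem 3.1 follows. The cells $u,r,p,q,c,d,v$ always tend to $0$. If $x(0)>0$, then $x,a,b,w,y$ tend to $1$. If $x(0)=0$, then $a$ and $b$ tend to $0$, the cell $w$ vanishes from time $2$ on, and $y$ is eventually $0$ or eventually $1$. All three limits are fixed points.

### 3.2 UNTRACEABLE PSEUDO-ORBITS

PROOF OF THE LOWER BOUND IN (2). Let $\epsilon=2^{-j}$, and suppose that $s_{k-1}>128\epsilon$ for some $k\ge3$. In particular $\epsilon<1/8$. It suffices to show that $P(j)\ge k$.

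Start from the state with $r=e=1$ and all other cells $0$. At time $k$, only the cells $u$ can be nonzero on its orbit. Replace the state at that time by the one with $x=4\lambda^k$ and all other cells $0$, and continue without error. The resulting sequence $\tilde z$ has a single error, of size at most $4^{1-k}$.

Define the integer $L\ge k+3$ by $2^{L-k}\lambda^k=1/8$. Then $\tilde x(L)=1/2$. Applying (5) after the jump gives $\tilde y(L)=0$.

Suppose that an orbit $z$ $\epsilon$-traces $\tilde z$. Then $r(0),e(0)\ge7/8$, and all other cells start at most at $1/8$. Consequently

$$S(1)=q(1)=d(1)=v(1)=0,$$

and so $d(2)=0$. By (4), $d$ and $v$ vanish at all positive times. By (3), $g(k)=\lambda^ke(0)s_{k-1}$.

Since $3/8\le x(L)\le5/8$, we have $x(k)=8\lambda^kx(L)\ge3\lambda^k$. Thus $\Delta(k)\ge4\lambda^k\ge g(k)$, and (5) gives $w(k+2)\ge g(k)$. It follows that

$$y(L)\ \ge\ \sigma\big(2^{L-k-3}g(k)\big)\ =\ \frac{e(0)s_{k-1}}{64}\ >\ \epsilon,$$

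a contradiction. Hence $P(j)\ge2k-2\ge k$. $\square$

### 3.3 TRACEABLE PSEUDO-ORBITS

The upper bound uses three auxiliary results. The first is the standard backward iteration for an expanding map, in a form that also serves in section 4.4.

**Lemma 3.1** *Let $J=I$ and $\psi_k=0$, or let $J=[-1,1]$ and $|\psi_k|\le1/4$. Put $f_k(t)=\pi(2t+\psi_k)$, where $\pi$ is the nearest-point projection onto $J$. Suppose that a finite or infinite sequence in $J$ satisfies $|\tilde t_{k+1}-f_k(\tilde t_k)|\le\delta\le1/4$. Then some sequence $t_{k+1}=f_k(t_k)$ in $J$ satisfies $|t_k-\tilde t_k|\le\delta$ for all $k$.*

PROOF. By compactness we may assume that the sequence is finite. Let $L$ be the first index with $|2\tilde t_L+\psi_L|\ge1$, or the last index if there is none. Put $t_L=\tilde t_L$ and $t_k=(t_{k+1}-\psi_k)/2\in J$ for $k<L$. By backward induction,

$$|t_k-\tilde t_k|\le\tfrac12\big(|t_{k+1}-\tilde t_{k+1}|+\delta\big)\le\delta.$$

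If the sequence continues past $L$, then $f_L(t_L)=\pm1$. Every $f_k$ maps all points within $1/4$ of that endpoint onto it. So from then on $t_k$ equals the endpoint, and $\tilde t_k$ stays within $\delta$ of it. $\square$

**Lemma 3.2** *There is $C_1=C_1(m)$ with the following property. Let $\tilde z$ be a $\delta$-pseudo-orbit, $z$ an orbit, and $\eta\ge\delta$. Suppose that $|x(k)-\tilde x(k)|\le\eta$ for all $k$, and that all cells other than $y$ differ by at most $\eta$ at time $0$. Then all cells other than $y$ differ by at most $C_1\eta$ at all times.*

PROOF. The error in $r$ is always at most $\eta$. An error $\beta$ in $u$ becomes at most $\beta/4+2\eta$ after one step, so it never exceeds $3\eta$. Now take the cells in the order $p,q,c,d,v,a,b,w$. Each depends only on $r,u,x$ and earlier cells in the list, except that $v$ also depends on itself with weight $1/2$. Since $\sigma$ is $1$-Lipschitz, the errors are successively bounded by constant multiples of $\eta$. $\square$

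**Lemma 3.3** *Suppose that an orbit has $r(0)\ge\eta$, or has $r(0)=0$ and $v(0)\ge\eta$. Then $g(k)-v(k)\le e(k)s_{k-1}$ for every $k\ge4$ with $2^{-k}\le\eta$.*

PROOF. In the second case, $v(k)\ge2^{-k}\eta\ge4^{-k}\ge g(k)$. In the first case, (4) gives

$$v(k)\ge2^{4-k}\min\{r(0),S(1)\}.$$

If the minimum is $r(0)$, then again $v(k)\ge g(k)$. Otherwise $v(k)\ge4^{1-k}S(1)$, and (3) applies. $\square$

PROOF OF THE UPPER BOUND IN (2). Put $C_2=64(C_1+3)$, $i=j+\lceil\log_2C_2\rceil$ and $\eta=2^{-i}$. Then $i\ge4$ and $C_2\eta\le2^{-j}\le1/2$. We may assume that $\tau(\eta)$ is finite. Define $K$, $N$ and $\delta$ by

$$K=\max\{i,\tau(\eta)+1\},\qquad 2^{-N}=\eta(\lambda/2)^K,\qquad\delta=2^{-N-4}\eta.$$

We show that every $\delta$-pseudo-orbit $\tilde z$ is $C_2\eta$-traced. This gives $P(j)\le2i+4+K\log_2(2/\lambda)$, which is the required bound.

By Lemma 3.1, there is $X\in I$ with $|\sigma(2^kX)-\tilde x(k)|\le\delta$ for all $k$. Let

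$$\gamma=\max\{\tilde w(0),\ 2\tilde a(0)-\tilde b(0)\}.$$

Note that once $\tilde y\ge1/2$, we have $\tilde y>1-\delta$ at all later times.

*Case 1: $X\ge2^{-N}$ or $\gamma\ge\eta$.* Take $z(0)=\tilde z(0)$, except that $x(0)=X$. Then $y(k)=1$ for $k\ge N+4$. This follows from (6) if $X\ge2^{-N}$, and from $y(2)\ge\eta$ if $\gamma\ge\eta$.

By Lemma 3.2, applied with $\delta$ in place of $\eta$, all cells other than $y$ are traced within $C_1\delta$. Hence

$$|y(k)-\tilde y(k)|\le2^k(C_1+1)\delta\le(C_1+1)\eta\qquad(k\le N+4).$$

In particular $\tilde y(N+4)\ge1/2$, so the error in $y$ is below $\delta$ afterwards.

*Case 2: $X<2^{-N}$ and $\gamma<\eta$.* Obtain $z(0)$ from $\tilde z(0)$ by setting

$$x(0)=X,\quad w(0)=0,\quad a(0)=\min\{\tilde a(0),\tilde b(0)/2\},\quad e(0)=\max\{\tilde e(0),\eta\}.$$

If $\tilde r(0)<\eta$, also set $r(0)=0$ and $v(0)=\max\{\tilde v(0),\eta\}$. We choose $y(0)$ later, since it affects no other cell.

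No cell has moved by more than $\eta$, so all cells other than $y$ are traced within $C_1\eta$. Moreover $w(0)=w(1)=0$, and Lemma 3.3 applies.

Let $L$ be the first time with $x>1/2$, and $k_0$ the first time with $x>e$. Both are infinite if $X=0$. For $k\le K$ we have $2^kX<\eta\lambda^k\le e(k)$, so $k_0>K$. For $k<L$ we have $\Delta(k)\le1$. Thus (5) and Lemma 3.3 give

$$w(k+2)=0\quad(k<k_0),\qquad w(k+2)\le\eta\,e(k)\quad(k_0\le k<L).$$

If $X>0$, it follows that

$$\sum_{t<L}2^{-t-1}w(t)\ \le\ \eta\sum_{k\ge k_0}2^{-k-3}e(k)\ \le\ \eta\,2^{-k_0}e(k_0)\ \le\ \eta X.$$

If $X=0$, the left side is zero. In both cases,

$$A(k):=\sum_{t<k}2^{k-1-t}w(t)\ \le\ \eta\,2^kX\ \le\ \eta\qquad(k\le L).\tag{7}$$

In particular, $w(t)\le\eta$ and $\tilde w(t)\le(C_1+1)\eta$ for $t<L$. Up to time $L$, therefore, $\tilde y$ follows the map $t\mapsto\sigma(2t)$ with errors at most $(C_1+2)\eta$. Lemma 3.1 provides $Y\in I$ with

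$$|\sigma(2^kY)-\tilde y(k)|\le(C_1+2)\eta\qquad(k\le L).$$

Set $y(0)=Y$. Since $w\ge0$, induction gives $y(k)=\sigma(2^kY+A(k))$. By (7), the error in $y$ is at most $(C_1+3)\eta$ up to time $L$.

If $L=\infty$, we are done. Otherwise, during the next five steps the error stays below

$$32(C_1+3)\eta+31(C_1+1)\eta\le C_2\eta.$$

Since $x(L+1)=1$, (6) gives $y(k)=1$ for $k\ge L+5$. So $\tilde y(L+5)\ge1/2$, and the error is below $\delta$ afterwards. $\square$

## 4 PROGRAMMED NETWORKS

By Theorem 3.1, it remains to build generators with suitable signals. Only their run from $U(0)$ matters.

### 4.1 PROGRAMS

The techniques of this subsection are known. The coding of stacks, and the storage of an infinite sequence in a real weight, are due to Siegelmann and Sontag (1994, 1995). Abadie, Hutter and Bölcskei (2026) use a Turing machine to drive piecewise-linear real registers. We give the details because we need a version without biases.

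An *expression* is a function built from variables and the constant $1$ by rational linear combinations and positive parts. In particular, $\min$, $\max$ and $\sigma$ are expressions.

**Lemma 4.1** *Let the components of $F:I^\nu\to I^\nu$ be expressions. There are $D\ge1$ and generators $M(\zeta)$, $\zeta\in I^\nu$, as follows. The numbers $\zeta_1,\dots,\zeta_\nu$ are $\nu$ of the entries, and all other entries are fixed rationals. The signal satisfies $s_{2+tD}=(F^t(\zeta))_\nu$ for $t\ge0$, and vanishes at all other times.*

PROOF. Treat the constant $1$ as an extra variable. The map $(1,\zeta)\mapsto(1,F(\zeta))$ is then computed by a sequence of layers, each a rational linear map followed by positive parts. A signed intermediate value $t$ is carried as the pair $t^+,(-t)^+$. Identify the output layer with the input layer to obtain a ring of $D$ layers.

Add three cells with $U_1'=U_1$, $U_2'=U_1$ and $U_3'=(U_1-U_2)^+$. Then $U_3$ equals $1$ at time $1$ and vanishes otherwise. Connect it to the input layer with weights $(1,\zeta)$. A layer of zeros produces zeros, so the input layer holds $(1,F^t(\zeta))$ at time $2+tD$ and vanishes otherwise. Number its last cell $m$. $\square$

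Consider read-only registers $\theta_1,\dots,\theta_\ell$ and working registers $R_1,\dots,R_6$, all with values in $I$. The working registers start at $0$. An *instruction* does nothing (a *wait*), or *emits* $R_1$, or replaces some $R_i$ by one of

$$0,\quad1,\quad\theta_t,\quad R_i/2,\quad(1+R_i)/2,\quad\sigma(R_j+R_k),\quad\sigma(R_j-R_k).$$

Finitely many instructions can load any dyadic number in $I$. A *program* is an infinite sequence of instructions.

**Lemma 4.2** *There are generators $M(\theta,\omega)$, with $\theta\in I^\ell$ and $\omega\in I$, whose entries are fixed rationals apart from $\ell+1$ entries equal to $\theta_1,\dots,\theta_\ell,\omega$, such that every program has a code $\omega$ with the following property. For each $\theta$, the signal consists of the emitted numbers, in order, with zeros inserted, and an emission by instruction number $t$ appears at a time at least $t$. Computable programs have rational codes.*

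PROOF. Consider a finite automaton with finitely many stacks over $\{0,\dots,Q-1\}$, where $0$ is the blank. At each step it reads the top symbols, updates its state and stacks, and issues one instruction. An output register receives $R_1$ on an emission and $0$ otherwise.

Represent the state by variables in $\{0,1\}$, one for each state. Represent a stack $\gamma_0\gamma_1\dots$ by $\xi=\sum_t2\gamma_t(2Q)^{-t-1}$. Then $2Q\xi\in[2\gamma_0,2\gamma_0+1)$, so the indicator that the top symbol is $\gamma$ equals

$$\sigma(2Q\xi-2\gamma+1)-\sigma(2Q\xi-2\gamma-1).$$

Popping $\gamma$ gives $2Q\xi-2\gamma$, and pushing $\gamma$ gives $(2\gamma+\xi)/(2Q)$.

For each combination $\alpha$ of a state and top symbols, the indicator $\chi_\alpha$ and the required update $F_\alpha$ are therefore expressions. One step of the automaton and registers is given, componentwise, by

$$F=\sigma\Big(\sum_\alpha\min\{\chi_\alpha,\sigma(F_\alpha)\}\Big).$$

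Now fix an automaton with two modes, selected by the top symbol of its first stack. In one mode it pops and issues the instructions written on that stack. In the other it reads a finite description of a Turing machine, simulates it on two further stacks, and issues the instructions that it prints, waiting in between. Let $\omega$ represent the initial first stack, and apply Lemma 4.1 with the output register as last variable. A stack with finitely many nonblank symbols has a rational code. $\square$

Choose one $\lambda$ that is valid for all $(\theta,\omega)\in I^{\ell+1}$. We define $W(\theta,\omega)$ to be the testing network of $M(\theta,\omega)$.

### 4.2 REAL WEIGHTS

**Lemma 4.3** *For fixed $n,i,j$, the condition $P(j)\le i$ defines a closed set of $n\times n$ matrices. For rational matrices, its failure is computably enumerable, uniformly in $n,i,j$.*

PROOF. By compactness, the condition fails if and only if some finite $2^{-i}$-pseudo-orbit $\tilde z(0),\dots,\tilde z(L)$ satisfies

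$$\min_{z\in I^n}\ \max_{k\le L}|T^k(z)-\tilde z(k)|>2^{-j}.$$

All the inequalities involved are strict, so they persist under small changes of $W$. For each $L$ and rational $W$, the existence of such a pseudo-orbit is a first-order statement about the ordered field of reals, and is decidable (Tarski, 1951). $\square$

A classical theorem of Hahn and Sierpiński identifies the $F_{\sigma\delta}$ sets with the convergence sets of sequences of continuous functions (see Kechris, 1995, section 23). The next proof uses a programmable form of that idea, with control of the rate.

PROOF OF THEOREM 2.1. The statement on fixed points is part of Theorem 3.1. Clearly (b) implies (c). Observability is the condition $\forall j\,\exists i\ P(j)\le i$, and Hölder observability is $\exists C\,\forall j\ P(j)\le Cj$. So (c) implies (a) by Lemma 4.3.

Assume (a). Write $E=\bigcap_{\alpha\ge0}\bigcup_{\beta\ge1}E_{\alpha\beta}$ and $H=\bigcup_{\beta\ge1}H_\beta$ with closed constituents. For $\alpha,\beta\ge0$, define the open set

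$$V_{\alpha\beta}=I^\ell\setminus\big(E_{\alpha1}\cup\dots\cup E_{\alpha\beta}\cup H_1\cup\dots\cup H_{\alpha+\beta}\big).$$

Express one such set $V$ as a union of balls with centers $\kappa_i$ and radii $\rho_i$, $i\ge1$, allowing radius zero. Put $G_0=0$ and

$$G_t(\theta)=\sigma\Big(2^t\sum_{i\le t}\big(\rho_i-|\theta-\kappa_i|_1-2^{-t}\big)^+\Big),\qquad\varphi_t=G_t-G_{t-1}\qquad(t\ge1).$$

Outside $V$, all $G_t$ vanish. At a point of $V$, some $G_t$ is positive. Moreover, $G_t>0$ implies $G_{t+1}=1$. Hence all $\varphi_t$ lie in $I$ and vanish outside $V$. At each point of $V$, at most two of them are nonzero, and one is at least $1/2$.

A finite list of instructions computes $\varphi_t$. Two registers accumulate $G_t$ and $G_{t-1}$ by saturated additions and doublings. A third forms the current summand, by truncated subtractions from $\rho_i$ of $2^{-t}$ and of the positive and negative parts of the coordinates of $\theta-\kappa_i$. The other three supply the amounts subtracted.

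Our program runs once through all triples $(\alpha,\beta,t)$. For each it waits $\alpha^2$ steps and then emits $2^{-\alpha}\varphi_t(\theta)$, formed for $V_{\alpha\beta}$. Let $\omega$ be its code. We apply Theorem 3.1 in four cases.

- If $\theta\in E$, then for each $\alpha$ it lies in only finitely many $V_{\alpha\beta}$. So $s_k\to0$, and the network is observable.
- If $\theta\notin E$, then also $\theta\notin H$, and for some $\alpha$ it lies in every $V_{\alpha\beta}$. Infinitely many emissions are at least $2^{-\alpha-1}$, and the network is not observable.
- If $\theta\in H$, it lies in only finitely many $V_{\alpha\beta}$ altogether. The signal is eventually zero, so $\tau$ is bounded and the network is Hölder observable.
- If $\theta\notin H$, it lies in every $V_{\alpha0}$. Then $\tau(2^{-\alpha-2})\ge\alpha^2$, so $P(\alpha+9)\ge\alpha^2-2$ and the network is not Hölder observable.

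This proves (b). If $E$ and $H$ are effective, the balls for $V_{\alpha\beta}$ can be listed computably and uniformly in $\alpha,\beta$, because effectively open sets are uniformly closed under finite intersections. The program is then computable and has a rational code. $\square$

### 4.3 RATIONAL WEIGHTS

PROOF OF THEOREM 2.2. By Lemma 4.3, the condition $P(j)\le i$ is $\Pi^0_1$. Hence observability is $\Pi^0_3$ and Hölder observability is $\Sigma^0_2$.

Let $Z=\{k:\forall\alpha\,\exists\beta\,\forall t\ \Phi(k,\alpha,\beta,t)\}$ be a $\Pi^0_3$-complete set, with $\Phi$ decidable. Let $E_{\alpha,k,\beta}$ be $\{2^{-k}\}$ if $\forall t\ \Phi(k,\alpha,\beta,t)$ holds, and empty otherwise. Its complement is listed by enumerating the balls that miss $2^{-k}$, and all balls once a counterexample $t$ is found. Thus

$$E=\{2^{-k}:k\in Z\}=\bigcap_\alpha\bigcup_{k,\beta}E_{\alpha,k,\beta}$$

is an effective $F_{\sigma\delta}$ set. Theorem 2.1, with $\ell=1$ and $H=\emptyset$, gives a rational $\omega$ such that $W(2^{-k},\omega)$ is observable exactly for $k\in Z$.

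For Hölder observability, start from a $\Sigma^0_2$-complete set, omit $\alpha$, and take $H=E$. $\square$

PROOF OF THEOREM 2.3. Take $\ell=1$ and $\theta=0$. List without repetition the pairs $(j,i)$ with $j\ge8$ and $i\le f(j)$. For each pair, wait $i+2$ steps and emit $2^{8-j}$.

Each $j$ occurs finitely often, so the signal tends to zero and the network is observable. Also $\tau(2^{7-j})\ge f(j)+2$, so $P(j)\ge f(j)$ by (2).

If $f$ has a lower semicomputable upper bound, use that bound in place of $f$. The list can then be taken computable, so the weights are rational. Conversely, Lemma 4.3 shows that the precision of an observable rational network is itself lower semicomputable. For the last assertion, take $f$ to be the busy beaver function. $\square$

### 4.4 UNIVERSAL NETWORKS

PROOF OF THEOREM 2.4. Take a stack automaton that simulates a universal Turing machine and has absorbing accepting and rejecting states. Represent it as in Lemma 4.2. Let $M$ be the rational matrix of the corresponding ring in Lemma 4.1, without the three added cells. Let $u_+$ and $u_-$ be the cells of the input layer that represent the two halting states. Choose a rational $\lambda>0$ with $\lambda\|M\|\le1/4$, and consider the network

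$$u'=\sigma(\lambda Mu),\qquad y_\pm'=\sigma\big(\pm(2h+\psi)\big),\qquad\text{where } h=y_+-y_-,\quad\psi=\tfrac14(u_+-u_-).$$

Then $h'=\pi(2h+\psi)$ on $[-1,1]$, and $y_\pm'=(\pm h')^+$.

Start with the constant $1$ and the coded initial configuration in the input layer, and with all other cells at $0$. By homogeneity, $u(k)$ is $\lambda^k$ times the state of the unscaled ring. So $\psi$ vanishes until the machine halts. It then becomes nonzero with the sign of the answer, and never takes the opposite sign. Hence $h$ reaches $1$, reaches $-1$, or stays at $0$, as required.

Now take a $\delta$-pseudo-orbit with $\delta\le1/16$, and put $u(0)=\tilde u(0)$. By contraction, $|u-\tilde u|\le4\delta/3$ and $|\psi-\tilde\psi|\le\delta$ at all times. Therefore

$$|\tilde h(k+1)-\pi(2\tilde h(k)+\psi(k))|\le3\delta.$$

Lemma 3.1 gives an exact sequence $h(k)$ within $3\delta$ of $\tilde h(k)$. Choose $y_\pm(0)\in I$ within $3\delta$ of $\tilde y_\pm(0)$ and with difference $h(0)$. At later times, the errors in $y_\pm$ are at most $6\delta+\delta+\delta=8\delta$. Thus $P(j)\le j+3$. $\square$

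Delvenne, Kůrka and Blondel (2006) prove that a symbolic system with shadowing cannot be universal. There is no conflict, since their notion concerns reachability between clopen sets, while ours, like that of Siegelmann and Sontag, uses an exactly coded initial state.

## 5 CONCLUSION AND OPEN PROBLEMS

The definition of observability makes the observable weights an $F_{\sigma\delta}$ set, and makes the precision of an observable rational network lower semicomputable. We have shown that both bounds are attained by saturated-linear networks. No chaos is involved, since every orbit in the examples converges to one of three fixed points. A guarantee that some precision suffices may therefore come with no way of computing that precision.

The results concern specially constructed families, and do not address the fraction of networks that are observable. The construction uses the faces of the cube, and a reset that acts only at the first step. Does the same complexity occur for invertible piecewise-linear maps, or for networks restricted to their chain recurrent sets? It also depends on the homogeneity of $\sigma$ near zero, which analytic sigmoids lack. Is observability decidable for tanh networks with rational weights? Finally, we have not tried to minimize the number of cells. How many are needed for an observable rational network whose precision has no computable bound?
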